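# Exact occlusion probabilities from pairs of pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

The dead leaves model builds an image from independent opaque objects that hide one another. Pitkow solved this model by computing the joint distribution of the image at any finite set of pixels, with explicit values for circular and elliptical objects of scale-invariant size. Most of that derivation is geometric: it follows the vertices and contour orientations of an arrangement of circles through every change that occurs as the radius grows. Here we give a shorter proof that does not use the arrangement. Two telescoping sums express the probability that a circle covers a prescribed set of pixels as a sum over pairs of pixels, with at most one integral per pair. The formula holds for any distribution of sizes and any placement of the pixels, including lattices. For scale-invariant sizes a single antiderivative completes the solution.

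## 1 Introduction

Objects in a visual scene hide one another, so an image is not a sum of independent contributions. The dead leaves model of Matheron [1] isolates this effect by stacking random opaque objects in depth. With a power law for the object sizes it reproduces many statistics of natural images, and its two-pixel distributions were calculated in [2, 3]. Gousseau and Roueff [4] (see also [5]) showed that the distribution at several pixels is a finite mixture. They also gave a product formula for the probability that given sets lie in distinct visible objects.

Pitkow [6] turned this structure into an explicit solution for any number of pixels. His argument has two stages. A short recursion first reduces the problem to *inclusion probabilities*, which describe the pixels covered by one isolated object. These are then evaluated for circles and ellipses, in a calculation that occupies the whole of Text S1 of [6]. Areas are converted to contour integrals along circular arcs. The range of radii is cut wherever two circles touch or three circles meet. Each intersection point is followed across these cuts with a changing sign, and an ambiguity in the arc angles is resolved by modular reduction. Mahncke, Ott, Reining and Wallis [7] recently gave a detailed exposition, which they describe as a reformulation based on Pitkow's reasoning.

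Here we replace the second stage by one identity. We list the covered pixels in the order in which a growing circle meets them, and then do the same with a second growing circle. Integrating in polar coordinates gives every inclusion probability at once. The first stage was already short and its idea is standard. We prove it too, so that the solution is self-contained.

Our identity has relatives in the geometry of unions of balls. Kratky [8] reduced intersections of many equal discs to intersections of at most three. Voronoi decompositions give volumes of unions [9, 10] and of multiple covers [11], and Csikós [12] expressed derivatives of such volumes as sums over pairs of centers. Moving a circle through two fixed points is a standard device for higher-order Voronoi diagrams [13]. For the area of a union, our identity reduces to the usual Voronoi decomposition. What we add is the double telescoping argument, which handles every pattern of covered and uncovered pixels directly, and the closed formula it gives for dead leaves. None of these earlier results is assumed below.

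## 2 Results

### 2.1 The model and its solution

Fix distinct pixels $\mathbf x_1,\dots,\mathbf x_N$ in the plane, and let $V=\{1,\dots,N\}$. The world is an infinite sequence of independent, identically distributed objects, listed from front to back. Each object has three independent attributes:

- a shape $\rho$;
- a center $\mathbf c$, uniform on a region $W$ of unit area;
- a texture, which assigns random intensities to the pixels with joint law $P_{\rm tex}$.

A pixel takes its intensity from the first object that covers it. We assume that each pixel is covered by a given object with positive probability, so almost surely some object covers it. As in the circle calculation of [6], we take $W$ to contain every center from which an object can reach a pixel. Objects that wrap around the world are treated in Section 4.4.

Grouping the pixels by the object visible at them gives a partition $m$, the *object membership function*. Let $C\subseteq V$ be the set of pixels covered by one isolated object. The inclusion probabilities are

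$$Q^R_S=\Pr(C\cap R=S),\qquad S\subseteq R\subseteq V,$$

and $Q^R_S(\rho)$ is the same probability given the shape. We write $Q_S=Q^V_S$. Since the pixels are arbitrary, a formula for $Q_S$ also gives every $Q^R_S$.

To state the answer for circles, we describe the circles through two pixels $i\ne j$. Put $h_{ij}=\frac12|\mathbf x_i-\mathbf x_j|$. For $|\theta|<\pi/2$, exactly one such circle has its center on the ray from $\mathbf x_i$ at signed angle $\theta$ to $\mathbf x_j-\mathbf x_i$. Its radius is $h_{ij}\sec\theta$. Let $D_{ij}(\theta)$ be the set of pixels strictly inside it, and define

$$J_{ij}(S)=\{\theta:\ D_{ij}(\theta)=S\setminus\{i,j\}\}.$$

This set is an interval, possibly empty. Its endpoints $\alpha_{ij}\le\beta_{ij}$, which depend on $S$, are given in Section 4.1. For an empty interval we set both to zero.

We also need Clausen's function $\mathrm{Cl}_2(y)=-\int_0^y\log|2\sin(t/2)|\,dt$. For $0<v<1$, let $\hat\theta$ be the point of $[-\arccos v,\arccos v]$ nearest to $\theta$, and put

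$$K(v,\theta)=\tfrac12\Big[\mathrm{Cl}_2(\pi-2\hat\theta)+v^2\tan\hat\theta-\big(1+2\log(2v)\big)\hat\theta\Big].$$

For $v\ge1$ put $K=0$. Angle brackets denote averages, and $y_+=\max(y,0)$.

**Theorem (Pitkow's solution, in closed form).**

**(a)** *For any shape ensemble, the law of the intensities $\mathbf I$ is the mixture*

$$P(\mathbf I)=\sum_m P(m)\,P(\mathbf I\mid m),\qquad P(\mathbf I\mid m)=\prod_{B\in m}P_{\rm tex}(\mathbf I_B).\tag{1}$$

*For a partition $m$ of a nonempty set $R\subseteq V$, the membership probability satisfies*

$$P(m)=\frac{1}{1-Q^R_\emptyset}\sum_{B\in m}Q^R_B\,P(m\setminus\{B\}),\qquad P(\emptyset)=1.\tag{2}$$

*If the depth order of the blocks is specified, only the term of the front block is kept. The joint law with the shapes $\rho_B$ of the visible objects obeys the same recursion, with $Q^R_B$ replaced by $Q^R_B(\rho_B)P(d\rho_B)$.*

**(b)** *For $S\neq\emptyset$, let $\Omega_S(\rho)$ be the set of centers for which $C=S$. Then $Q_S=\langle\operatorname{area}\Omega_S(\rho)\rangle$. When $\Omega_S(\rho)$ is bounded with piecewise smooth boundary and outward normal $\hat{\mathbf n}$, its area is $\frac12\oint\mathbf c\cdot\hat{\mathbf n}\,ds$. Also $Q_\emptyset=1-\sum_{S\ne\emptyset}Q_S$.*

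**(c)** *For circles with any distribution of the radius $r$, and $S\ne\emptyset$,*

$$Q_S=\pi\langle r^2\rangle\,\mathbf 1_{|S|=1}+\sum_{i<j}(-1)^{|S\cap\{i,j\}|}\big[G(h_{ij},\beta_{ij})-G(h_{ij},\alpha_{ij})\big],\tag{3}$$

*where $G(h,\theta)=\int_0^\theta\langle(r^2-h^2\sec^2t)_+\rangle\,dt$. For the scale-invariant density $r^{-3}/z$ on $[r_-,r_+]$, with $z=\frac12(r_-^{-2}-r_+^{-2})$,*

$$\langle r^2\rangle=\frac1z\log\frac{r_+}{r_-},\qquad G(h,\theta)=\frac{K(h/r_+,\theta)-K(h/r_-,\theta)}{z}.\tag{4}$$

**(d)** *Suppose the objects are ellipses, obtained from these circles by an independent random linear map $M$ of determinant one. Then $Q_S$ is the average over $M$ of Equation 3, evaluated at the pixels $M^{-1}\mathbf x_i$.*

The distribution of any image feature follows by applying that feature to each component of Equation 1. For example, gaussian textures make every linear feature $F\mathbf I$ a mixture of gaussians with weights $P(m)$.

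We prove part (a) in Section 2.2 and Equation 3 in Section 2.3. The remaining short calculations are in the Methods.

### 2.2 Membership probabilities

All the claims in (a) come from one product, a version of those in [4, Proposition 5] and [7, Theorem 1]. Fix an ordered partition $(B_1,\dots,B_k)$ of $R$, and put $R_n=B_n\cup\dots\cup B_k$. Let $H_1,\dots,H_k$ be measurable conditions on the attributes of an object. Consider the event that the objects visible on $R$ show $B_1,\dots,B_k$ from front to back, and satisfy $H_1,\dots,H_k$ respectively.

This happens exactly when the stack begins with $k$ consecutive runs. The $n$th run consists of any number of objects that miss $R_n$, followed by one that satisfies $H_n$ and has $C\cap R_n=B_n$. Different run lengths give disjoint events. Summing a geometric series for each run gives the probability

$$\prod_{n=1}^k\frac{\Pr(C\cap R_n=B_n,\ H_n)}{1-Q^{R_n}_\emptyset}.\tag{5}$$

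With no conditions $H_n$, separating the first factor gives the ordered recursion, and summing over orders gives Equation 2. Conditions on shape give the recursion with shapes in the same way. Conditions on texture are independent of $C$, so they contribute the factor $\prod_n\Pr(H_n)$ whatever the order of the blocks. This gives Equation 1.

### 2.3 Inclusion probabilities from two growing circles

Let $f$ be any real function of a set of pixels, and write $\Delta_if(A)=f(A\cup\{i\})-f(A)$. If the elements of a set $A$ arrive one at a time, then

$$f(A)=f(\emptyset)+\sum_{i\in A}\Delta_if(\text{elements that arrived before }i).\tag{6}$$

We use this telescoping sum twice.

Consider a circular object with center $\mathbf c$ and radius $r$. We may assume that $\mathbf c$ is not a pixel, lies on no perpendicular bisector of two pixels, and lies on no line joining a pixel to the circumcenter of three pixels. This excludes only finitely many points and lines, however the pixels are placed.

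**First, grow a circle about $\mathbf c$** until its radius is $r$. The covered pixels arrive in order of distance from $\mathbf c$, without ties. Let $A_i$ be the set of pixels strictly closer to $\mathbf c$ than $\mathbf x_i$ is. Equation 6 gives

$$f(C)=f(\emptyset)+\sum_i\mathbf 1_{|\mathbf c-\mathbf x_i|\le r}\ \Delta_if(A_i).\tag{7}$$

**Second, grow a circle out of $\mathbf x_i$.** Write $\mathbf c=\mathbf x_i+s\mathbf e$ with $s>0$ and $|\mathbf e|=1$. Take the open disc with center $\mathbf x_i+t\mathbf e$ and radius $t$, and let $t$ increase from $0$ to $s$. At $t=s$ it contains exactly the pixels in $A_i$.

Let $\theta_j$ be the signed angle from $\mathbf x_j-\mathbf x_i$ to $\mathbf e$. The disc contains $\mathbf x_j$ when $|\mathbf x_j-\mathbf x_i|^2<2t\,\mathbf e\cdot(\mathbf x_j-\mathbf x_i)$, that is, when $h_{ij}<t\cos\theta_j$. So pixel $j$ arrives only if $|\theta_j|<\pi/2$, and then it arrives at $t=h_{ij}\sec\theta_j$ and stays. The pixels already inside at that moment are $D_{ij}(\theta_j)$. There are no ties, since a tie would put a circumcenter on the segment from $\mathbf x_i$ to $\mathbf c$. Equation 6, applied to the function $\Delta_if$, gives

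$$\Delta_if(A_i)=\Delta_if(\emptyset)+\sum_{j\ne i:\ h_{ij}<s\cos\theta_j}\Delta_j\Delta_if\big(D_{ij}(\theta_j)\big).\tag{8}$$

**Now integrate over $\mathbf c$.** Substitute Equation 8 into Equation 7. For the term $(i,j)$, use polar coordinates $(s,\theta_j)$ about $\mathbf x_i$. The second difference does not depend on $s$, and

$$\int_0^r\mathbf 1_{s>h_{ij}\sec\theta}\ s\,ds=\tfrac12\big(r^2-h_{ij}^2\sec^2\theta\big)_+ .$$

Averaging over $r$ therefore gives

$$\langle f(C)\rangle=f(\emptyset)+\pi\langle r^2\rangle\sum_i\Delta_if(\emptyset)+\frac12\sum_i\sum_{j\ne i}\int_{-\pi/2}^{\pi/2}\Delta_j\Delta_if\big(D_{ij}(\theta)\big)\,\big\langle(r^2-h_{ij}^2\sec^2\theta)_+\big\rangle\,d\theta.\tag{9}$$

The terms $(i,j)$ and $(j,i)$ are equal, because $D_{ji}(\theta)=D_{ij}(-\theta)$ and the differences commute. We may thus drop the factor $\frac12$ and sum over $i<j$.

Finally, take $f(A)=\mathbf 1_{A=S}$ with $S\neq\emptyset$. Then $\langle f(C)\rangle=Q_S$, $f(\emptyset)=0$, and $\sum_i\Delta_if(\emptyset)=\mathbf 1_{|S|=1}$. For a set $A$ containing neither $i$ nor $j$,

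$$\Delta_j\Delta_if(A)=f(A\cup\{i,j\})-f(A\cup\{i\})-f(A\cup\{j\})+f(A)=(-1)^{|S\cap\{i,j\}|}\ \mathbf 1_{A=S\setminus\{i,j\}}.$$

The integral for the pair $i,j$ is therefore confined to $J_{ij}(S)$, and Equation 9 becomes Equation 3. ∎

### 2.4 Two examples

For two pixels at distance $2h$, the interval $J_{12}$ is all of $(-\pi/2,\pi/2)$, so $Q_{\{1,2\}}=2G(h,\pi/2)$. For a fixed radius $r>h$ this is $2r^2\arccos(h/r)-2h\sqrt{r^2-h^2}$, the area of a lens.

Next take four pixels at the corners of a square of side $u$, with fixed radius $r=u$ and $S=V$. The pixels are cocircular, but this needs no special treatment. No circle through the ends of a diagonal encloses both other corners, so the diagonals contribute nothing. Each side contributes the interval $(\pi/4,\pi/2)$ or its mirror image. Hence

$$Q_V=4\int_{\pi/4}^{\pi/3}\Big(u^2-\frac{u^2}{4}\sec^2\theta\Big)\,d\theta=u^2\Big(1+\frac\pi3-\sqrt3\Big),$$

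the familiar area common to the four discs.

## 3 Discussion

We have recovered the exact solution of [6] in terms of the same functions, namely elementary functions and Clausen's function. The inclusion probabilities, previously the output of an algorithm, are now given by Equation 3.

The proof is shorter because the intervals $J_{ij}(S)$ do not depend on the size of the object. The radius enters only through the weight $(r^2-h^2\sec^2\theta)_+$, which can be averaged once for all pixel configurations. The critical radii of [6] are still visible: two circles touch at the minimum of $h_{ij}\sec\theta$, and three meet at its value at an interior endpoint of $J_{ij}(S)$. But the size integral is never split at these radii. The contour orientations are replaced by the sign of a second difference. Angles stay within $(-\pi/2,\pi/2)$, so no modular correction arises, and ties occupy zero area, so lattices need no perturbation argument.

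The calculation is also smaller. Text S1 of [6] visits up to order $N^2$ intersection points in each of up to order $N^3$ radial intervals. In Equation 9, each pair of pixels has at most $N-1$ intervals on which $D_{ij}$ is constant, and each interval contributes to four inclusion probabilities. Order $N^3$ terms thus give all the $Q_S$. The number of partitions in Equation 1 is unchanged, and it still limits the number of pixels that can be handled in practice.

## 4 Methods

### 4.1 Limits of integration

The circle that defines $D_{ij}(\theta)$ has center

$$\mathbf o=\tfrac12(\mathbf x_i+\mathbf x_j)+\tfrac12\tan\theta\,(\mathbf x_j-\mathbf x_i)^\perp,$$

where $\perp$ is a counterclockwise quarter turn. For $k\ne i,j$, put

$$p_k=(\mathbf x_k-\mathbf x_i)\cdot(\mathbf x_k-\mathbf x_j),\qquad q_k=(\mathbf x_k-\mathbf x_i)\cdot(\mathbf x_j-\mathbf x_i)^\perp .$$

Then

$$|\mathbf x_k-\mathbf o|^2-|\mathbf x_i-\mathbf o|^2=(\mathbf x_k-\mathbf x_i)\cdot(\mathbf x_k+\mathbf x_i-2\mathbf o)=p_k-q_k\tan\theta .$$

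So $J_{ij}(S)$ is defined by $p_k<q_k\tan\theta$ for $k\in S$, and $p_k\ge q_k\tan\theta$ for $k\notin S$. These conditions are linear in $\tan\theta$, so they define an interval. With $\eta_k=1$ for $k\in S$ and $\eta_k=-1$ otherwise, its endpoints are

$$\alpha_{ij}=\arctan\max_{k:\,\eta_kq_k>0}\frac{p_k}{q_k},\qquad\beta_{ij}=\arctan\min_{k:\,\eta_kq_k<0}\frac{p_k}{q_k},$$

where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. The pair contributes nothing if $\alpha_{ij}\ge\beta_{ij}$, or if some $k\neq i,j$ has $q_k=0$ and $\eta_kp_k>0$.

### 4.2 Scale-invariant sizes

The value of $\langle r^2\rangle$ in Equation 4 is immediate. For $G$, let $b>0$ and $v=h/b$. Direct integration gives

$$\int_0^b\big(r^2-h^2\sec^2\theta\big)_+\frac{dr}{r^3}=\begin{cases}\log\dfrac{\cos\theta}{v}-\dfrac12+\dfrac{v^2}{2}\sec^2\theta,&\cos\theta>v,\\[2mm]0,&\text{otherwise.}\end{cases}$$

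By the definition of Clausen's function, $\frac{d}{d\theta}\mathrm{Cl}_2(\pi-2\theta)=2\log(2\cos\theta)$. The right side above is therefore $\partial K(v,\theta)/\partial\theta$. Moreover $K(v,0)=0$, because $\mathrm{Cl}_2(\pi)=0$. Subtract the case $b=r_-$ from the case $b=r_+$, divide by $z$, and integrate in $\theta$. This proves Equation 4 and completes part (c).

### 4.3 General shapes and ellipses

These two steps are as in [6]. The center has density one on $W$, so $Q_S(\rho)$ is the area of $\Omega_S(\rho)$. The contour formula is the divergence theorem for the vector field $\mathbf c/2$, whose divergence is one. This proves part (b).

For part (d), condition on $M$ and apply $M^{-1}$ to the plane. The object becomes a circle of radius $r$, the pixels move to $M^{-1}\mathbf x_i$, and the set $C$ is unchanged. The center is uniform on $M^{-1}W$, which again has unit area and contains every center from which a pixel can be reached. Part (c) applies, and we average over $M$. For the finite ensemble of eccentricities and orientations used in [6], this average is a finite sum.

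### 4.4 Wraparound boundaries

Parts (a) and (b) do not depend on the boundary conditions. For circles of bounded radius on a torus of unit area, repeat the pixels periodically in the plane. Let $f(A)$ indicate that the finite set of copies $A$ projects onto exactly $S$. Equations 7 and 8 hold as before.

Integrate $\mathbf c$ over one period cell. By periodicity, the terms of Equation 7 for all copies of pixel $i$ combine into one integral over the whole disc about $\mathbf x_i$. Equation 9 follows, with $i$ running over the $N$ pixels and $j$ over all copies of all pixels other than the point $\mathbf x_i$ itself. Only the finitely many copies within one maximal diameter of $\mathbf x_i$ matter. Wherever the weight is nonzero, the second difference is then a step function of $\theta$, so $Q_S$ is again the single-pixel term plus a finite combination of values of $G$. Ellipses reduce to this case by applying $M^{-1}$ to the period lattice as well.
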